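# Minimax Rates for Fault-Tolerant Optimization with Relative Gradient Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fault-tolerant training methods such as MeCeFO continue through hardware failures by accepting approximate gradients. For a squared relative error of at most $1-\delta$, the known rate of MeCeFO is $\mathcal O(\sigma/\sqrt{\delta^{5/2}nT}+1/(\delta^{5/2}T))$, where $n$ is the number of data-parallel ranks, $T$ the number of iterations and $\sigma^2$ the gradient variance. We prove that the minimax rate under the same assumptions is
$$\Theta\left(\frac{\sigma}{\delta\sqrt{nT}}+\frac1{\delta T}\right).$$
MeCeFO attains it with any fixed momentum and without knowing $\delta$. The lower bound holds for all randomized algorithms and all noise levels. We also treat intermittent failures, in which $\delta_t$ is drawn at each iteration from an arbitrary distribution. For large $T$, the minimax rate is $\Theta(\sigma/\sqrt{pnT})$, where $p=(\mathbb E\delta_t)^2$ if the values $\delta_t$ are hidden and $p=\mathbb E\delta_t^2$ if they are revealed. Thus no algorithm can recover the benefit of measuring its gradient errors by inspecting the gradients alone.

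## 1 Introduction

Large language models are trained on clusters in which device failures are routine. Checkpointing and redundant computation preserve the exact gradient but reduce throughput. MeCeFO, introduced by Hu et al. [1], instead lets a neighboring node take over the failed node's work and compute a cheaper, approximate gradient.

The analysis in [1] describes this approximation by one parameter $\delta\in(0,1]$. The squared relative error is assumed to be at most $1-\delta$, both for each batch and for the mean gradient. The resulting rate has the usual dependence on $n$ and $T$, but its iteration complexity grows as $\delta^{-5/2}$.

This leaves the cost of a failure undetermined. An upper bound cannot tell whether the loss comes from the proof, from the optimizer, or from a lack of information. Moreover, failures come and go, whereas a single $\delta$ treats every iteration like the worst one. We therefore ask:

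<p align="center"><i>How much must approximate gradients slow down training, and how does the answer depend on the frequency and severity of failures?</i></p>

We answer this question up to absolute constants. Our contributions are the following.

- We prove a convergence bound for MeCeFO for every momentum parameter. It uses a weaker assumption than [1, Theorem 1] and is smaller throughout that theorem's parameter range (Theorem 1).
- We prove a matching lower bound under the original assumptions of [1]. It covers all randomized algorithms and all values of $\delta,\sigma,n,T$ (Theorem 2).
- For every distribution of failure severities, we determine the long-run minimax rate with and without knowledge of the severities (Theorem 3). These lower bounds persist when the single-batch relative error is an arbitrarily small constant.

## 2 Preliminaries and related works

**Notation.** Vector norms are Euclidean and matrix norms are operator norms. We write $L$ for the smoothness constant, $\Delta$ for a bound on the initial gap, and $s^2:=\sigma^2/n$.

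**Biased gradients.** Apart from [1], the closest upper bound is that of Ajalloeian and Stich [2] for SGD without momentum; see [3] for a comparison of bias models. Suppose the squared relative bias is at most $1-\delta$ and the variance is at most $M\|\mathbb E g\|^2+\mathcal O(s^2)$. They show that
$$\mathcal O\left(\frac{(M+1)L\Delta}{\delta\epsilon^2}+\frac{L\Delta s^2}{\delta^2\epsilon^4}\right)$$
iterations suffice to reach gradient norm $\epsilon$. Lemma 1 below permits $M=8/\delta$ in our setting. The leading term of our upper bound is therefore already available for plain SGD. Theorem 1 extends it to every momentum and improves the other term from $\delta^{-2}$ to $\delta^{-1}$. Our main new results are the lower bounds.

**Momentum.** We use the standard virtual iterate for momentum SGD, as in [8, 9].

**Lower bounds.** Carmon et al. [4] and Arjevani et al. [5] settled the exact and unbiased cases. Shyam and Bullins [6] proved lower bounds for zero-respecting algorithms under an *additive* bias bound, which does not address the dependence on $\delta$. Huang et al. [7] proved a bound of order $\sqrt{L\Delta s^2/T}+L\Delta/(\delta T)$ for zero-respecting algorithms with $\delta$-contractive communication. Their workers see uncompressed gradients, and $\delta$ is absent from the leading term.

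Multiplying an unbiased oracle by $\delta$ suggests a factor $\delta^{-2}$ in the complexity. A lower bound in the model of [1] must also satisfy a constraint on every individual batch, even when $\sigma$ is small. Our construction takes the chain function and the soft projection from [4], and the idea of placing noise at the next undiscovered coordinate from [5].

**Varying gradient quality.** Zhang et al. [10] study adaptation to a changing noise level with unbiased gradients. In our setting the bias changes, and Theorem 3 gives an obstruction to adapting to it. The proof uses the second-moment method for Gaussian mixtures [11].

## 3 Method

We consider
$$\min_{w\in\mathbb R^d} f(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w):=\mathbb E_{\xi\sim\mathcal D_i}F(w;\xi).$$
At iteration $t$, the ranks draw fresh independent samples. The fault-free gradient is $g_\star^{(t)}=\frac1n\sum_i\nabla F(w^{(t)};\xi_i^{(t)})$, and the optimizer receives an approximation $g^{(t)}$. We write $\mathbb E_t$ for expectation conditional on the past, including $w^{(t)}$.

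**MeCeFO with momentum SGD.** Starting from $w^{(0)}=0$ and $m^{(-1)}=0$, the method analyzed in [1] iterates
$$m^{(t)}=\beta m^{(t-1)}+(1-\beta)g^{(t)},\qquad w^{(t+1)}=w^{(t)}-\eta m^{(t)}.\tag{1}$$
Its output is a uniformly random one of $w^{(0)},\dots,w^{(T-1)}$.

**General algorithms.** A general algorithm chooses each $w^{(t)}$ as a measurable function of a random seed and $g^{(0)},\dots,g^{(t-1)}$. It knows the dimension and all problem parameters. After $T$ responses it outputs a point, which we call $w^{(T)}$. The minimax risk is
$$\mathcal R_T:=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(w^{(T)})\|^2.$$
An instance consists of a dimension, losses, sample distributions and a rule generating $g^{(t)}$, subject to the stated assumptions.

## 4 Convergence analysis

The first three assumptions are those of [1], except that we also allow $\sigma=0$.

**Assumption 1 (Initial gap and smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

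**Assumption 2 (Stochastic gradient).** For all $i$ and $w$, the gradient $\nabla F(w;\xi)$ with $\xi\sim\mathcal D_i$ has mean $\nabla f_i(w)$ and satisfies $\mathbb E\|\nabla F(w;\xi)-\nabla f_i(w)\|^2\le\sigma^2$.

**Assumption 3 (Gradient error).** For some $\delta\in(0,1]$, almost surely at every iteration,
$$\|g^{(t)}-g_\star^{(t)}\|^2\le(1-\delta)\|g_\star^{(t)}\|^2,\tag{2}$$
$$\|\mathbb E_tg^{(t)}-\nabla f(w^{(t)})\|^2\le(1-\delta)\|\nabla f(w^{(t)})\|^2.\tag{3}$$

**Remark.** In place of (2), our upper bound needs only
$$\mathbb E_t\|g^{(t)}-g_\star^{(t)}\|^2\le\mathbb E_t\|g_\star^{(t)}\|^2.\tag{2'}$$
Our lower-bound instances satisfy the stronger condition (2).

### 4.1 The optimal rate

**Theorem 1.** *Suppose Assumptions 1 and 2 and conditions (2′) and (3) hold. For any $\beta\in[0,1)$ and*
$$0<\eta\le\frac1L\min\left\{\frac18,\frac{2(1-\beta)}{8-3\beta}\right\},$$
*the iterates (1) satisfy*
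$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^{(t)})\|^2\le\frac{4\Delta}{\delta\eta T}+\frac{16L\eta\sigma^2}{\delta n}.$$
(See Appendix A.)

For comparison, [1, Theorem 1] requires $\beta>1-\delta/(24-12\delta)\ge 11/12$ and $L\eta\le(1-\beta)\sqrt{\delta/8}$. For an average of $T$ iterates, its bound is
$$\frac{8\Delta}{\delta\eta T}+\frac{8\|m^{(0)}-\nabla f(w^{(0)})\|^2}{\delta(1-\beta)T}+\frac{24(1-\beta)\sigma^2}{\delta n}.$$
All such parameters are admissible in Theorem 1. For them, we halve the first term, remove the second, and reduce the third to at most $6(1-\beta)\sigma^2/(\sqrt\delta\, n)$. Substituting a tuned step size into Theorem 1 gives the following rate.

**Corollary 1.** *With $\eta=\min\{(1-\beta)/(8L),\sqrt{\Delta/(4Ls^2T)}\}$, which does not depend on $\delta$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^{(t)})\|^2\le16\sqrt{\frac{L\Delta\sigma^2}{\delta^2nT}}+\frac{32L\Delta}{(1-\beta)\delta T}.$$

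For fixed $\beta$, both terms are optimal.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $L,\Delta>0$, $\sigma\ge0$, $n\ge1$, $\delta\in(0,1]$ and $0<\epsilon^2\le L\Delta/7344$. Suppose*
$$T<c\left(\frac{L\Delta}{\delta\epsilon^2}+\frac{L\Delta\sigma^2}{\delta^2n\epsilon^4}\right).\tag{4}$$
*Then for every algorithm there is an instance satisfying Assumptions 1–3, with identical ranks, on which*
$$\mathbb P\Big(\min_{0\le t\le T}\|\nabla f(w^{(t)})\|\ge\epsilon\Big)\ge\frac12.$$
*Consequently, for all $T\ge1$ and with absolute constants,*
$$\mathcal R_T=\Theta\left(\min\left\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2}{\delta^2nT}}+\frac{L\Delta}{\delta T}\right\}\right).$$
(See Appendices B and C.)

### 4.2 Intermittent failures

**Assumption 4 (Random severity).** At iteration $t$, a value $\delta_t$ is drawn from a distribution $\pi$ on $[0,1]$ with positive mean, independently of earlier draws and of the samples. The response may depend on $\delta_t$ and on the past. Conditions (2) and (3) hold with $\delta_t$ in place of $\delta$, where the expectation in (3) is also conditional on $\delta_t$.

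The value $\delta_t=1$ describes a fault-free iteration. We call the severities *hidden* if the algorithm knows only $\pi$, and *revealed* if it is given the whole sequence in advance. Define
$$p:=\begin{cases}(\mathbb E\delta_t)^2&\text{if the severities are hidden},\\ \mathbb E\delta_t^2&\text{if the severities are revealed}.\end{cases}$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Consider Assumptions 1, 2 and 4 with $\sigma>0$ and any $\pi$. Let $\alpha\in(0,1]$, and suppose*
$$pT\ge\frac{s^2}{L\Delta}+\frac{C}{\alpha^4}\frac{L\Delta}{s^2}\log^2(T+2).\tag{5}$$
*Then, with absolute constants,*
$$\mathcal R_T=\Theta\left(\sqrt{\frac{L\Delta\sigma^2}{p\,nT}}\right).$$
*For hidden severities, the rate is attained by (1). For revealed severities, it is attained by (1) with $\delta_tg^{(t)}$ in place of $g^{(t)}$. The lower bounds hold even if, in addition, $\|g^{(t)}-g_\star^{(t)}\|\le\alpha\|g_\star^{(t)}\|$ at every iteration.* (See Appendices B and D.)

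**Remark (the value of monitoring).** Suppose $\delta_t=1$ with probability $q$, and $\delta_t=0$ otherwise. Relative to fault-free training, the iteration complexity grows by a factor of order $1/q$ when the severities are revealed, and $1/q^2$ when they are hidden. In both cases a fraction $q$ of the responses are exact fault-free stochastic gradients.

**Remark (which error matters).** Hu et al. measure both the single-batch and the full-batch error. Theorems 1 and 3 show that the full-batch error determines the long-run minimax rate. Tightening the single-batch bound to any fixed $\alpha>0$ does not improve it.

## 5 Conclusions and limitations

We determined the minimax rate of optimization under MeCeFO's gradient-error assumption and showed that MeCeFO attains it for every fixed momentum. Under intermittent failures, MeCeFO remains optimal in the long run among algorithms that do not observe the severities. When the severities are observed, a simple reweighting is optimal.

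The lower bounds concern algorithms that see the averaged approximate gradient, in a dimension that grows with the required accuracy. They do not exclude gains from per-rank gradients, function values, or the structure of transformer layers. Theorem 3 covers only the regime (5). Like the theory in [1], our upper bounds concern momentum SGD and not AdamW.

## A Proof of Theorem 1

Write $G_t=\nabla f(w^{(t)})$, $g_t=g^{(t)}$ and $h_t=\mathbb E_tg_t$. All second moments below are finite, by induction from (2′) and Assumptions 1 and 2. We begin with three lemmas.

**Lemma 1 (Alignment).** *Under Assumption 2, (2′) and (3),*
$$\|h_t\|^2+\delta\|G_t\|^2\le2\langle G_t,h_t\rangle,\qquad \mathbb E_t\|g_t\|^2\le4\langle G_t,h_t\rangle+4s^2.\tag{6}$$

*Proof.* The first inequality is (3) expanded. Independence of the ranks gives $\mathbb E_t\|g_\star^{(t)}-G_t\|^2\le s^2$. Expanding (2′) and applying Young's inequality,
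$$\mathbb E_t\|g_t\|^2\le2\langle G_t,h_t\rangle+2\mathbb E_t\langle g_t,g_\star^{(t)}-G_t\rangle\le2\langle G_t,h_t\rangle+\tfrac12\mathbb E_t\|g_t\|^2+2s^2.$$
Rearranging gives the second inequality. ∎

The rest of this appendix uses only Assumption 1 and (6). With sums over $0\le t<T$, let
$$A=\sum\mathbb E\langle G_t,h_t\rangle,\qquad S_h=\sum\mathbb E\|h_t\|^2,\qquad S_g=\sum\mathbb E\|g_t\|^2.$$
Define also
$$d_t=\frac{\eta\beta}{1-\beta}m^{(t-1)}=\eta\sum_{r<t}\beta^{t-r}g_r.$$

**Lemma 2 (Descent).**
$$\eta A\le\Delta+L\eta\sum\mathbb E\big[\|d_t\|\|h_t\|\big]+\frac{L\eta^2}2S_g.$$

*Proof.* The virtual iterate $z_t=w^{(t)}-d_t$ satisfies $z_0=0$ and $z_{t+1}=z_t-\eta g_t$. Smoothness gives
$$\mathbb E_tf(z_{t+1})\le f(z_t)-\eta\langle\nabla f(z_t),h_t\rangle+\frac{L\eta^2}2\mathbb E_t\|g_t\|^2.$$
Use $\|\nabla f(z_t)-G_t\|\le L\|d_t\|$, take expectations, and sum. ∎

**Lemma 3 (Momentum displacement).**
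$$\sum\mathbb E\big[\|d_t\|\|h_t\|\big]\le\eta\left(\frac{5\beta}{4(1-\beta)}S_h+\frac12S_g\right).$$

*Proof.* Split $g_r=h_r+(g_r-h_r)$ in the definition of $d_t$. Apply Young's convolution inequality to the first part, and orthogonality of martingale differences to the second. By Minkowski's inequality,
$$\Big(\sum\mathbb E\|d_t\|^2\Big)^{1/2}\le\frac{\eta\beta}{1-\beta}\sqrt{S_h}+\frac{\eta\beta}{\sqrt{1-\beta^2}}\sqrt{S_g}.$$
The claim follows from Cauchy–Schwarz and
$$\frac{\beta\sqrt{S_hS_g}}{\sqrt{1-\beta^2}}\le\frac{\beta^2S_h}{2(1-\beta^2)}+\frac{S_g}2\le\frac{\beta S_h}{4(1-\beta)}+\frac{S_g}2.\qquad∎$$

*Proof of Theorem 1.* By (6), $S_g\le4A+4s^2T$. Lemmas 2 and 3 then give
$$(1-4L\eta)A-\frac{5L\eta\beta}{4(1-\beta)}S_h\le\frac\Delta\eta+4L\eta s^2T.$$
The condition $L\eta\le2(1-\beta)/(8-3\beta)$ is equivalent to $\frac{5L\eta\beta}{4(1-\beta)}\le\frac{1-4L\eta}2$. Also $1-4L\eta\ge1/2$. By (6), the left side is therefore at least
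$$(1-4L\eta)\left(A-\frac{S_h}2\right)\ge\frac\delta4\sum\mathbb E\|G_t\|^2.$$
Dividing by $\delta T/4$ completes the proof. ∎

## B The hard instance

We use one construction for both lower bounds. It hides a sequence of directions that must be learned in order, and the fault weakens the signal about the next direction. We work under Assumption 4, of which Assumption 3 is the case where $\pi$ is a point mass. The construction is in normalized units, with noise level $\hat\sigma$ and $\hat s^2=\hat\sigma^2/n$, and is rescaled in B.4.

### B.1 The objective

Let $\Psi(a)=0$ for $a\le1/2$ and $\Psi(a)=\exp(1-(2a-1)^{-2})$ otherwise. Let $\Phi(a)=\sqrt e\int_{-\infty}^ae^{-y^2/2}dy$. With the convention $x_0=1$, define the smooth function
$$Q(x)=\sum_{j=1}^N\big[\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\big],\qquad x\in\mathbb R^N.$$
The $j$-th summand and its gradient vanish whenever $|x_{j-1}|\le1/2$.

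**Lemma 4 ([4]; [5, Lemma 2]).** *We have $Q(0)-\inf Q\le12N$ and $\|\nabla Q\|_\infty\le23$, and $\nabla Q$ is $152$-Lipschitz. If $|x_N|\le1$, some $j\in\{1,\dots,N\}$ satisfies $|x_j|\le1$ and $|\partial_jQ(x)|\ge1$.*

Fix the constants
$$R=240,\qquad B=4500,\qquad\gamma=\frac1{64R^2}.$$
Write $w=(w_0,\dots,w_N)$ with blocks $w_j\in\mathbb R^k$. Draw $u_1,\dots,u_N$ independently and uniformly from the unit sphere of $\mathbb R^k$. For $j\ge1$, set
$$\kappa_j=\sqrt{1+\|w_j\|^2/R^2},\qquad x_j(w)=\langle u_j,w_j/\kappa_j\rangle.$$
Note that $\|w_j/\kappa_j\|\le R$. Let $\varrho(y)=\|y\|^2/20$ for $\|y\|\le R$, and $\varrho(y)=R\|y\|/10-R^2/20$ otherwise. The objective is
$$\hat f(w)=Q(x(w))+\sum_{j=1}^N\varrho(w_j).$$

**Lemma 5 (Properties of the objective).** *The function $\hat f$ is $153$-smooth and satisfies $\hat f(0)-\inf\hat f\le12N$. Every block of $\nabla\hat f$ has norm at most $47$. If $|x_N(w)|\le1$, then $\|\nabla\hat f(w)\|\ge1/2$.*

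*Proof.* Within one block, omitting the index $j$,
$$\nabla x=\frac1\kappa\Big(I-\frac{ww^\top}{R^2\kappa^2}\Big)u,\qquad\nabla^2x=-\frac{uw^\top+wu^\top+\langle u,w\rangle I}{R^2\kappa^3}+\frac{3\langle u,w\rangle ww^\top}{R^4\kappa^5}.$$
Hence $\|\nabla x_j\|\le1$ and $\|\nabla^2x_j\|\le6/R$. The gradient $\nabla\varrho$ is $1/10$-Lipschitz and has norm at most $24$. Since the blocks are disjoint, the smoothness constant is at most $152+23\cdot6/R+1/10\le153$.

The gap bound follows from $\varrho\ge0=\varrho(0)$. Block $j$ of the gradient is $\partial_jQ\,\nabla x_j+\nabla\varrho(w_j)$, whose norm is at most $23+24$.

For the last claim, take $j$ from Lemma 4. If $\|w_j\|\ge R$, block $j$ has norm at least $24-23=1$. Otherwise $\kappa_j\le\sqrt2$, and the inner product of that block with $u_j$ has absolute value at least
$$\frac{1-x_j^2/R^2}{\kappa_j}-\frac{\kappa_j|x_j|}{10}\ge0.7-0.15>\frac12.\qquad∎$$

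### B.2 The samples and the fault

We say that $w$ has **frontier $j$**, where $1\le j\le N$, if
$$|x_{j-1}(w)|>\tfrac12\quad\text{and}\quad|x_l(w)|\le\tfrac14\ \text{ for all }l\ge j.$$
A point has at most one frontier. At such a point, we call blocks $j-1$ and $j$ *active*.

**Samples.** Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(a)=0$ for $|a|\le1/4$ and $\chi(a)=1$ for $|a|\ge1/2$. Set
$$\theta_j(x)=\chi(x_{j-1})\prod_{l=j}^N(1-\chi(x_l)).$$
These functions are nonnegative and have bounded gradients. Their sum telescopes to $1-\chi(x_N)\le1$.

For $y\in\mathbb R^{2k}$, let $\psi(y)=\omega^{-1}(\cos\omega y_i,\sin\omega y_i)_{i\le2k}\in\mathbb R^{4k}$. Its Jacobian satisfies $D\psi^\top D\psi=I$, and $\|\psi\|=\sqrt{2k}/\omega$. Define
$$H(w)=\sum_{j=1}^N\theta_j(x(w))\,\psi(w_{j-1},w_j).$$
By the product rule, $\|DH\|\le2$ everywhere once $\omega$ is large enough in terms of $N$ and $k$. Every rank uses the loss
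$$\hat F(w;v)=\hat f(w)+\frac{\hat\sigma}4\langle v,H(w)\rangle,\qquad v\sim\mathcal N(0,I_{4k}/k).$$
Since $\mathbb E\|v\|^2=4$, Assumption 2 holds with $\hat\sigma$.

At a point with frontier $j$, we have $\theta_j=1$ and $\theta_l=0$ for $l\ne j$. These are extreme values, so the gradients of all the $\theta_l$ vanish there. With $G=\nabla\hat f(w)$, it follows that
$$g_\star=G+\zeta,\qquad\zeta\sim\mathcal N\Big(0,\frac{\hat s^2}{16k}I_{2k}\Big)\ \text{supported on the active blocks}.$$

**Fault.** At a point without a frontier, return $g=g_\star$. At a point with a frontier, let $P$ be the orthogonal projection of $G$ onto the active blocks. By Lemma 5,
$$\|P\|^2\le B,\qquad\|P\|\le\|G\|,\qquad\|G\|\ge1/2.\tag{7}$$
Draw an independent $v'\sim\mathcal N(0,I_{2k}/k)$, placed on the active blocks. This vector may be regarded as a part of the first rank's sample that the loss ignores. For parameters $b\ge0$ and $\alpha\in(0,1]$, put
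$$e_\pm=-(1-\delta_t)P\pm bv'.$$
We *accept* the fault if
$$\max_\pm\|e_\pm\|^2\le\min\{1-\delta_t,\alpha^2\}\,\|g_\star\|^2.\tag{8}$$
The response is $g=g_\star+e_+$ on acceptance and $g=g_\star$ on rejection.

**Lemma 6 (Admissibility).** *This rule satisfies Assumption 4 and $\|g-g_\star\|\le\alpha\|g_\star\|$.*

*Proof.* The two samplewise bounds follow from (8). The acceptance event is invariant under $v'\mapsto-v'$. Conditionally on the past and on $\delta_t$, we therefore have
$$\mathbb Eg-G=-(1-\delta_t)\,\mathbb P(\text{accept})\,P.$$
By (7), its squared norm is at most $(1-\delta_t)\|G\|^2$. ∎

The **ideal oracle** is the same rule with every fault accepted. At a point with a frontier, it returns $G$ outside the active blocks. On the active blocks it returns
$$\delta_tP+\mathcal N\Big(0,\frac{\nu^2}kI_{2k}\Big),\qquad\nu^2:=\frac{\hat s^2}{16}+b^2.\tag{9}$$

### B.3 Every algorithm progresses slowly

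For $\nu>0$ and independent $\delta',\delta''\sim\pi$, define
$$\mathcal M=\begin{cases}\mathbb E\exp(kB\delta'\delta''/\nu^2)&\text{for hidden severities},\\ \mathbb E\exp(kB\delta'^2/\nu^2)&\text{for revealed severities}.\end{cases}$$

**Lemma 7 (Slow progress).** *Let $\tau\ge1$ be an integer with $\mathcal M^{\tau-1}\le e^{\gamma k}$; if $\nu=0$, let $\tau=1$. Suppose the rejection probability is at most $r$ at every point with a frontier, for every severity in the support of $\pi$. If $T<N\tau$, then for every algorithm*
$$\mathbb P\Big(\min_{t\le T}\|\nabla\hat f(w^{(t)})\|<\tfrac12\Big)\le N\sqrt{2(T+1)}\,e^{-\gamma k/2}+Tr.\tag{10}$$
*The probability includes the draw of $u_1,\dots,u_N$.*

*Proof.* The actual and ideal runs can be coupled to agree until the first rejection. This accounts for the term $Tr$. From now on we consider the ideal run.

Call the query $w^{(t)}$ *regular* if $|x_l(w^{(t)})|\le1/4$ for every $l\in\{1,\dots,N\}$ with $t<l\tau$. Since $T<N\tau$, Lemma 5 shows that every regular query has gradient norm at least $1/2$. Let $E_j$ be the event that an irregular query occurs by time $T$, and that the first one violates the condition for $l=j$. It suffices to prove
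$$\mathbb P(E_j)\le\sqrt{2(T+1)}\,e^{-\gamma k/2}.\tag{11}$$

Fix $j$, the algorithm's seed, and all $u_l$ with $l\ne j$. Put $t_j=\min\{T,j\tau-1\}$. We compare two experiments, each with responses at times $0,\dots,t_j-1$.

- **Null experiment $\mathbb P_0$.** If $|x_{j-1}|\le1/2$, use the ideal oracle with $u_j$ replaced by $0$. Otherwise, return the gradient of the objective with $u_j$ replaced by $0$, after overwriting blocks $j-1$ and $j$ by a fresh $\mathcal N(0,\nu^2I_{2k}/k)$ vector.
- **Comparison experiment $\mathbb P_1$.** Answer regular queries with the true ideal oracle, and irregular queries as in the null experiment.

Let $\mathcal B$ be the event that $|x_j(w^{(t)})|>1/4$ for some $t\le t_j$, where $x_j$ is computed with the true $u_j$. The comparison experiment agrees with the ideal run up to and including the first irregular query. Hence $\mathbb P(E_j)\le\mathbb P_1(\mathcal B)$.

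*Step 1: the event $\mathcal B$ is rare under $\mathbb P_0$.* In the null experiment, the queries are independent of $u_j$. For a fixed unit vector $y$ and $a>0$, the spherical cap bound [12, Lemma 2.2] gives $\mathbb P(|\langle u_j,y\rangle|>a)\le2e^{-ka^2/2}$. Taking $a=1/(4R)$ yields
$$\mathbb P_0(\mathcal B)\le2(T+1)e^{-2\gamma k}.\tag{12}$$

*Step 2: few responses differ.* Consider a regular query at a time $t<t_j$. Then $|x_l|\le1/4$ for all $l\ge j$. In particular, $\chi(x_j)=\chi'(x_j)=0$, and the $(j+1)$-st summand of $Q$, if present, vanishes together with its gradient.

Suppose first that $|x_{j-1}|\le1/2$. Then the $j$-th summand and its gradient vanish as well. Replacing $u_j$ by $0$ leaves $\nabla\hat f$, $DH$ and the frontier unchanged. The two experiments therefore give the same response law.

Suppose instead that $|x_{j-1}|>1/2$. Regularity forces $t\ge(j-1)\tau$, and the query has frontier $j$. The responses agree outside the active blocks. On the active blocks, $\mathbb P_1$ returns (9), whereas $\mathbb P_0$ returns a centered Gaussian with covariance $\nu^2I_{2k}/k$.

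Thus the response laws can differ only at the $\tau-1$ times $(j-1)\tau,\dots,j\tau-2$.

*Step 3: the likelihood ratio.* Let $\Lambda=d\mathbb P_1/d\mathbb P_0$ for the joint law of $u_j$ and everything the algorithm observes. If $\tau=1$, then $\Lambda=1$. Otherwise, $\Lambda$ is the product of the likelihood ratios of the responses at the times found in Step 2.

Let $\varphi_a$ be the density of $\mathcal N(a,\nu^2I_{2k}/k)$. Then
$$\int\frac{\varphi_a\varphi_{a'}}{\varphi_0}=\exp\big(k\langle a,a'\rangle/\nu^2\big).$$
With hidden severities, a nontrivial factor of $\Lambda$ equals $\mathbb E_{\delta'}\varphi_{\delta'P}/\varphi_0$. Given $u_j$ and the past observations, its second moment under $\mathbb P_0$ is
$$\mathbb E\exp\big(k\delta'\delta''\|P\|^2/\nu^2\big)\le\mathcal M.$$
With revealed severities, first condition on their whole sequence. The factor at time $t$ then has conditional second moment at most $\exp(kB\delta_t^2/\nu^2)$. Multiply these bounds and average over the independent severities.

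In both cases, $\mathbb E_{\mathbb P_0}\Lambda^2\le\mathcal M^{\tau-1}\le e^{\gamma k}$. By Cauchy–Schwarz and (12),
$$\mathbb P_1(\mathcal B)\le\big(\mathbb E_{\mathbb P_0}\Lambda^2\cdot\mathbb P_0(\mathcal B)\big)^{1/2}\le\sqrt{2(T+1)}\,e^{-\gamma k/2}.$$
This proves (11). ∎

### B.4 Rescaling

Given $\epsilon^2\le L\Delta/7344$, set
$$f(w)=\frac{612\epsilon^2}L\hat f\Big(\frac{Lw}{306\epsilon}\Big),\qquad\hat\sigma=\frac\sigma{2\epsilon},\qquad N=\Big\lfloor\frac{L\Delta}{7344\epsilon^2}\Big\rfloor\ge\frac{L\Delta}{14688\epsilon^2}.\tag{13}$$
Rescale $\hat F$ in the same way, and multiply the responses by $2\epsilon$. Gradients are multiplied by $2\epsilon$, and relative errors are unchanged. By Lemmas 5 and 6, Assumptions 1, 2 and 4 hold.

Suppose that $T<N\tau$ and that the right side of (10) is at most $1/2$. By averaging, for every algorithm some fixed choice of $u_1,\dots,u_N$ gives
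$$\mathbb P\Big(\min_{t\le T}\|\nabla f(w^{(t)})\|\ge\epsilon\Big)\ge\frac12.\tag{14}$$
In particular, $\mathcal R_T\ge\epsilon^2/2$.

## C Proof of Theorem 2

Let $\pi$ be the point mass at $\delta$, and choose
$$\alpha=1,\qquad b^2=\frac{\delta(1-\delta)}{32},\qquad\tau=1+\Big\lfloor\frac{\gamma\nu^2}{B\delta^2}\Big\rfloor.$$
This $\tau$ satisfies the hypothesis of Lemma 7 for every $k$. Moreover,
$$\tau\ge\frac12\Big(1+\frac{\gamma\nu^2}{B\delta^2}\Big)\ge\frac\gamma{64B}\Big(\frac1\delta+\frac{\hat s^2}{\delta^2}\Big).$$
Together with (13), this shows that (4) implies $T<N\tau$ for a sufficiently small absolute constant $c$.

We next bound the rejection probability. If $\delta=1$, then $e_\pm=0$ and the fault is always accepted. Let $\delta<1$. On the event $\|v'\|^2\le4$, (7) gives $b^2\|v'\|^2\le\delta(1-\delta)\|G\|^2/2$. Expanding the squares, we obtain
$$(1-\delta)\|G+\zeta\|^2-\|e_\pm\|^2\ge\frac{\delta(1-\delta)}2\|G\|^2-2|\langle G,\zeta\rangle|-2b|\langle P,v'\rangle|.$$
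Divide by $\|G\|$. The first term on the right is then at least $\delta(1-\delta)/4>0$. The variables $\langle G,\zeta\rangle/\|G\|$ and $b\langle P,v'\rangle/\|G\|$ are centered Gaussians with variance at most $\nu^2/k$. Also, $\|v'\|^2\to2$ in probability as $k\to\infty$.

The rejection probability therefore tends to zero as $k\to\infty$, uniformly over the query and the vectors $u_j$. Since $N$ and $T$ do not depend on $k$, the right side of (10) is at most $1/2$ for large $k$. Now (14) proves the first claim.

For the lower bound on $\mathcal R_T$, choose
$$\epsilon^2=c_1\min\Big\{L\Delta,\ \max\Big\{\frac{L\Delta}{\delta T},\sqrt{\frac{L\Delta s^2}{\delta^2T}}\Big\}\Big\}$$
with an absolute constant $0<c_1<\min\{c,1/7344\}$. Then (4) holds, and so $\mathcal R_T\ge\epsilon^2/2$.

For the upper bound, use the better of Corollary 1 with $\beta=0$ and the output $0$. The latter satisfies $\|\nabla f(0)\|^2\le2L\Delta$ by Assumption 1. ∎

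## D Proof of Theorem 3

**Upper bound for hidden severities.** Let $\bar h_t=\mathbb E_t[g^{(t)}\mid\delta_t]$. Jensen's inequality gives
$$\|\mathbb E_tg^{(t)}-G_t\|^2\le\mathbb E_t\|\bar h_t-G_t\|^2\le(1-\mathbb E\delta_t)\|G_t\|^2.$$
Condition (2′) also holds. Hence Corollary 1 applies with $\delta=\mathbb E\delta_t=\sqrt p$.

**Upper bound for revealed severities.** Run (1) with $\tilde g_t=\delta_tg^{(t)}$. This method does not use future severities, so $\delta_t$ is independent of its past. By convexity,
$$\|\delta_t\bar h_t-G_t\|^2\le\delta_t\|\bar h_t-G_t\|^2+(1-\delta_t)\|G_t\|^2\le(1-\delta_t^2)\|G_t\|^2.$$
Lemma 1, applied conditionally on $\delta_t$, gives $\langle G_t,\bar h_t\rangle\ge0$ and
$$\mathbb E_t\big[\|\tilde g_t\|^2\mid\delta_t\big]\le4\langle G_t,\delta_t\bar h_t\rangle+4\delta_t^2s^2.$$
Average both displays over $\delta_t$, using Jensen's inequality in the first. It follows that $\tilde g_t$ satisfies (6) with $(\delta,s^2)$ replaced by $(p,ps^2)$. Appendix A uses no other property of the responses, so Corollary 1 applies with these parameters.

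In both cases, the risk is at most
$$16\sqrt{\frac{L\Delta s^2}{pT}}+\frac{32L\Delta}{(1-\beta)pT}.$$
For $C\ge1$, condition (5) gives $pT\ge L\Delta/s^2$. The risk is therefore at most $\big(16+\frac{32}{1-\beta}\big)\sqrt{L\Delta s^2/(pT)}$.

**Lower bound.** Set
$$K=\frac{pTs^2}{L\Delta},\qquad\epsilon^2=c_2\sqrt{\frac{L\Delta s^2}{pT}}=\frac{c_2s^2}{\sqrt K},$$
where $c_2\le1/7344$ is an absolute constant chosen below. The first term in (5) ensures that $\epsilon^2\le L\Delta/7344$.

Take $b=0$, so that $\nu^2=s^2/(64\epsilon^2)=\sqrt K/(64c_2)$. Choose
$$k=\Big\lfloor\frac{\nu^2}B\Big\rfloor,\qquad\tau=1+\Big\lfloor\frac{\gamma\nu^2}{2Bp}\Big\rfloor.$$
We have $kB/\nu^2\le1$, and $e^y\le1+2y$ on $[0,1]$. For both hidden and revealed severities, this gives
$$\mathcal M\le1+\frac{2kBp}{\nu^2}\le\exp\Big(\frac{2kBp}{\nu^2}\Big).$$
Hence $\mathcal M^{\tau-1}\le e^{\gamma k}$. By (13),
$$N\tau\ge\frac{L\Delta}{14688\epsilon^2}\cdot\frac{\gamma s^2}{128Bp\epsilon^2}=\frac{\gamma T}{14688\cdot128\,Bc_2^2}.$$
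We fix $c_2$ small enough that the right side exceeds $T$.

The second term in (5) gives $\sqrt K\ge\sqrt C\,\alpha^{-2}\log(T+2)$. Given any absolute constant $C'$, a sufficiently large absolute constant $C$ therefore ensures
$$\nu^2\ge\frac B{\alpha^2},\qquad k\ge C'\log(T+2),\qquad N\le\frac{L\Delta}{\epsilon^2}=\frac{pT}{c_2\sqrt K}\le T.$$

It remains to bound the rejection probability. We have $\|e_\pm\|^2\le(1-\delta_t)^2B$ and $\|g_\star\|^2\ge\|P+\zeta\|^2$. Since $\nu^2\ge B/\alpha^2$, condition (8) holds whenever $\|P+\zeta\|^2\ge\nu^2$.

Write $P+\zeta=(\nu/\sqrt k)(a+Z)$, with $a$ fixed and $Z\sim\mathcal N(0,I_{2k})$. Since $\mathbb Ee^{-\|a+Z\|^2/2}=2^{-k}e^{-\|a\|^2/4}$, Markov's inequality gives
$$\mathbb P(\text{reject})\le\mathbb P\big(\|a+Z\|^2<k\big)\le e^{k/2}2^{-k}\le e^{-k/6}.$$
The right side of (10) is thus at most
$$T\sqrt{2(T+1)}\,e^{-\gamma k/2}+Te^{-k/6},$$
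which is at most $1/2$ when $C'$ is large enough. By (14),
$$\mathcal R_T\ge\frac{c_2}2\sqrt{\frac{L\Delta\sigma^2}{p\,nT}}.$$
By Lemma 6, the instance also satisfies $\|g^{(t)}-g_\star^{(t)}\|\le\alpha\|g_\star^{(t)}\|$ at every iteration. ∎
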